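# Winding Number Statistics for Chiral Random Matrices in All Odd Dimensions: Exact Variance and Limit Laws for Gaussian Fields in the Unitary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gapped chiral Hamiltonian whose sublattices differ by $\nu$ sites carries an integer winding number over a parameter space of dimension $d=2\nu+1$. We study this invariant in class AIII for smooth linear combinations of finitely many complex Ginibre matrices of size $(N+\nu)\times N$, assuming that the coefficient vector embeds the parameter space in projective space. We obtain the mean and the variance for every $N$, and the limit law as $N\to\infty$. The limit is governed by the maximal rank $2r$ of the Berry curvature of the coefficient vector. For $4r<d$ the variance grows like $N^{d/2}$ and the limit is Gaussian. For $4r>d$ it grows like $N^{2r}$, and the limit is Gaussian only if $r=\nu$. Thus the variance exceeds the number of correlation volumes for generic models in every dimension $d\ge3$, and non-Gaussian limits occur in every odd dimension $d\geq7$.

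## I. Introduction

Gapped families of Hamiltonians are classified by topological invariants that depend on the symmetry class and on the dimension of the parameter space [2]. For a complex system these invariants are modelled as random variables. Random matrix theory is then expected to describe their universal statistics.

The prevailing picture comes from the study of Chern numbers [3, 4]. The parameter space splits into many correlation volumes that contribute almost independently. The invariant should therefore be Gaussian, with a variance proportional to the number of these volumes.

Hahn, Kieburg, Gat and Guhr [1], extending Ref. [5], confirmed this picture for the winding number of a two-matrix model of class AIII over a circle. In their work the Berry phase of the coefficients shifts the mean and has no effect on the limit law. Later papers treat the mean for other ensembles [6] and the distribution in class CII [7], again over a circle. For two parameters, the mean density of gap closings was found in Ref. [8]. We know of no results on the large $N$ distribution of higher winding numbers.

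There is an obstacle to such results: a square Gaussian block becomes singular in codimension two, so it does not stay gapped in three dimensions. The obstacle disappears for rectangular blocks, which were set aside in Ref. [1]. A block with $\nu$ extra rows is almost surely gapped in dimension $2\nu+1$ and has an integer invariant there. For $\nu=1$ this is the three-dimensional winding number of chiral insulators with a flat band [9–11].

We determine the statistics of this invariant for Gaussian fields whose coefficient vector is an embedding. The picture of independent volumes holds exactly when the rank of the Berry curvature is everywhere below half the dimension. Otherwise long-range correlations dominate, and the limit need not be Gaussian.

The variance calculation builds on the chaos expansion of Sodin and Tsirelson [12] and on the bipotential of Shiffman and Zelditch [13]. In those works the degree of the random sections grows on a fixed manifold. Here the degree is fixed and the dimension grows.

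Section II introduces the model and its geometry. Section III states the results, and Sec. IV concludes. All proofs are in Appendix A.

## II. Concepts

We define the winding number in Sec. II A and the geometric quantities in Sec. II B. Section II C explains which scales compete.

### A. Setting of the Problem and Earlier Results

Let $M$ be a closed oriented manifold of dimension $d=2\nu+1$, where $\nu\ge0$, and put $n=N+\nu$. We consider

$$\mathcal H(p)=\begin{bmatrix}0&K(p)\\K^\dagger(p)&0\end{bmatrix},\qquad K(p)=\sum_{\alpha=1}^m v_\alpha(p)K_\alpha,\qquad p\in M. \tag{1}$$

The $K_\alpha$ are independent $n\times N$ matrices with independent standard complex Gaussian entries. The coefficient vector $v:M\to S^{2m-1}\subset\mathbb C^m$ is smooth and does not depend on $N$. The entries have covariance $S(p,p')=v^\dagger(p)v(p')$. Ensemble averages are written $\langle\cdot\rangle$.

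The Hamiltonian has $\nu$ flat zero modes. The other bands stay away from zero precisely when $K(p)$ has rank $N$. The rank-deficient matrices form a variety of real codimension $d+1$, so almost surely $K(M)$ avoids it. The **winding number** $W$ is the linking number of $K(M)$ with this variety.

Concretely, append zeros to $v$ if necessary, and choose a smooth chain $B$ in $S^{2m-1}$ with boundary $v(M)$. Then $W$ is the signed number of solutions of

$$\sigma(z,u):=\sum_\alpha z_\alpha K_\alpha u=0,\qquad (z,[u])\in B\times\mathbb P^{N-1}, \tag{2}$$

where $\mathbb P^{N-1}$ is complex projective space.

For $\nu=0$ this is the winding number of $\det K(p)$. For $N=1$ it is the degree of $K/\|K\|$. In general, the matrices of full rank retract onto a $2\nu$-connected Stiefel manifold with $\pi_{2\nu+1}=\mathbb Z$, and $W$ is the corresponding homotopy invariant.

For $d=1$ and $m=2$, Ref. [1] finds a Gaussian limit with variance of order $\sqrt N$. For $v=(\cos p,\sin p)$ the variance is asymptotic to $2\sqrt{N/\pi}$ [5].

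### B. Geometry of the Coefficient Vector

We omit wedge signs and write $c=\mathrm i/2\pi$. The Berry connection, its curvature and the quantum geometric tensor are

$$\mathcal A=\frac{v^\dagger dv}{2\pi\mathrm i},\qquad \omega=d\mathcal A,\qquad h_{\mu\mu'}=\partial_\mu v^\dagger(1-vv^\dagger)\partial_{\mu'}v=(g+\mathrm iF)_{\mu\mu'}. \tag{3}$$

The form $\omega$ is the pullback of the Fubini–Study form of $\mathbb P^{m-1}$, which we denote by the same letter. We set

$$2r=\max_{p\in M}\operatorname{rank}\omega(p),\qquad 0\le r\le\nu. \tag{4}$$

We call $v$ *immersed* if $g$ is positive definite. We call it *embedded* if, in addition, $|S(p,p')|<1$ for $p\ne p'$. In the terms of Ref. [1], this excludes multicritical points and parallel vectors at distinct points.

Distances and volumes refer to $g$. In an orthonormal frame $F$ has eigenvalues $0,\pm\mathrm if_1,\dots,\pm\mathrm if_\nu$ with $|f_k|\le1$. Define functions $\chi_l\geq0$ and weighted volumes $V_i$ by

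$$\sum_l\chi_lt^l=\prod_{k=1}^\nu(1-f_k^2+f_k^2t),\qquad V_i=\sum_{l=i}^\nu\binom li\frac{(2\nu-2l+1)!}{4^{\nu-l}(\nu-l)!^2}\int_M\chi_l\,d\mathrm{vol}. \tag{5}$$

Then $V_i>0$ exactly when $i\le r$.

On $\mathbb P^{m-1}\times\mathbb P^{m-1}$, subscripts $1,2$ label the factors. For unit vectors $z,z'$ put $x=|z^\dagger z'|^2$ and $\theta=c\,\partial_1\bar\partial_2\ln x$. The pullback of $x$ to $M\times M$ is $|S|^2$.

Throughout the paper, $j=\nu-i$. For integers $q>j$ we define

$$J_i(q)=\frac1{4\pi^2}\int_{M\times M}(\omega_1\omega_2)^i(-\theta\bar\theta)^j\,\partial_1\bar\partial_2x^q. \tag{6}$$

The integrand extends smoothly across $x=0$, and $J_i=0$ for $i>r$.

### C. Scales

This subsection is motivation only. The parametric correlation length is of order $N^{-1/2}$ [1], so independent volumes would produce a variance of order $N^{d/2}$.

There is a second scale. The mean of $W$ will turn out to be, to leading order, the Chern–Simons integral of the connection $N\mathcal A$. Suppose this connection has long-range fluctuations of order one. The fluctuating part of the integral can contain up to $r$ factors $N\omega$, which suggests a variance of order $N^{2r}$. Since $d$ is odd, the two scales never coincide.

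## III. Results

The first result separates the matrix dimension from the geometry.

**Theorem 1.** *Let $v$ be immersed. For every $N\geq1$ the winding number is square integrable, and*

$$\langle W\rangle=\binom{N+\nu}{\nu+1}\int_M\mathcal A\,\omega^\nu,\qquad \operatorname{Var}W=\sum_{i=0}^r\sum_{q>j}\frac{\kappa_i(N,q)}{q^2}J_i(q). \tag{7}$$

*Here, with $b'=N-1-b$,*

$$\kappa_i(N,q)=\sum_{b=0}^{\min(N,q)-1}\binom{b'+i}i\binom{b'+q+i}i\binom{b+j}j\binom{q-1-b}j. \tag{8}$$

Two cases provide checks.

- For $d=1$ we have $\kappa_0=\min(N,q)$. The vector $v=(\cos p,\sin p)$ gives $J_0(q)=\frac q2\binom{2q-2}{q-1}4^{1-q}$, and we recover $\operatorname{Var}W\sim2\sqrt{N/\pi}$.
- For $d=3$, $N=1$ and $v(p)=p\in S^3\subset\mathbb R^4$, we have $\kappa_0=q-1$ and $J_0(q)=\frac{3q}{q-1}\binom{2q-4}{q-2}4^{1-q}$. The series sums to $1$, as it must, because $W$ is the sign of a real Gaussian determinant.

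The main result classifies the limit laws.

**Theorem 2.** *Let $v$ be embedded, and let $N\to\infty$.*

*(a) Short-range regime. If $4r<d$, then $\operatorname{Var}W\sim I_{\rm sr}N^{d/2}$, where*

$$I_{\rm sr}=\sum_{i=0}^r\frac{V_i}{8\pi^{\nu+3/2}}\int_0^1\!db\int_b^\infty\!dt\,\frac{[(1-b)(1-b+t)]^i\,[b(t-b)]^j}{t^{\nu+3/2}}\in(0,\infty). \tag{9}$$

*Moreover, $(W-\langle W\rangle)/N^{d/4}$ converges in distribution to a centered Gaussian of variance $I_{\rm sr}$.*

*(b) Long-range regime. If $4r>d$, put $\lambda=\nu+1-r$. Then $\operatorname{Var}W\sim I_{\rm lr}N^{2r}$, where*

$$I_{\rm lr}=\frac1{r!^2}\sum_{q\ge\lambda}\binom{q+\lambda-1}{2\lambda-1}\frac{J_r(q)}{q^2}\in(0,\infty). \tag{10}$$

*Moreover, $(W-\langle W\rangle)/N^r$ converges in distribution to the variable $\mathcal W$ of Eq. (A14). It has variance $I_{\rm lr}$ and lies in the sum of the Wiener chaoses of orders $1,\dots,\lambda$. Its component of order $\lambda$ has variance $I_{\rm lr}/\lambda!$. For some $c_1,c_2>0$ and all large $t$,*

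$$e^{-c_1t^{2/\lambda}}\le\Pr(|\mathcal W|>t)\le e^{-c_2t^{2/\lambda}}. \tag{11}$$

*In particular, $\mathcal W$ is Gaussian if and only if $r=\nu$.*

**Vanishing curvature.** If $\omega=0$, Eq. (9) reduces to a Beta integral, and

$$\operatorname{Var}W\sim\frac{\operatorname{vol}(M)}{2d\,\pi^{1+d/2}}\,N^{d/2}. \tag{12}$$

This covers every embedded loop. It also covers Bloch Hamiltonians on the $d$-torus with finitely many independent Gaussian hopping matrices, provided the differences of the hopping vectors generate $\mathbb Z^d$.

**Generic curvature.** For $m\ge d+2$, the embedded $v$ with $r=\nu$ form an open dense set in the $C^1$ topology. For these and $d\ge3$, the limit is Gaussian and

$$\operatorname{Var}W\sim-\frac{N^{d-1}}{4\pi^2\,\nu!^2}\int_{M\times M}(\omega_1\omega_2)^\nu\,\partial_1\bar\partial_2\ln(1-x). \tag{13}$$

The integral converges absolutely, and pairs of points at macroscopic distance enter it. In three dimensions, any nonzero Berry curvature therefore raises the variance from $N^{3/2}$ to $N^2$.

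**Non-Gaussian limits.** These occur exactly for $d/4<r<\nu$, which is impossible for $d\le5$ and possible for every odd $d\ge7$. Every value of $r$ is realized on the torus with finite-range hopping. Take the normalized tensor product, in separate variables, of $r$ vectors $(1,e^{\mathrm ip_1},(2+\cos p_1)e^{\mathrm ip_2})$ and $d-2r$ vectors $(1,e^{\mathrm ip})$. This vector is embedded and the curvatures of its factors add, so its maximal rank is $2r$.

## IV. Conclusions

We have found the mean, the variance and the limit law of the winding number in every odd dimension, for Gaussian fields of class AIII with an embedded coefficient vector. When $4r<d$, the statistics is universal in the sense of Ref. [1]: the limit is Gaussian, and its variance is the integral of a local function of the quantum geometric tensor. When $4r>d$, long-range correlations determine the law. A circle carries no Berry curvature, which is why this second regime is absent in one dimension.

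Our proofs use Gaussian entries and the complex structure. They do not cover other entry distributions or the real and quaternion classes.

## Appendix A: Derivations

Appendices A 1 and A 2 prove Theorem 1 and the variance asymptotics. Appendix A 3 completes Theorem 2(b). Appendices A 4 and A 5 complete Theorem 2(a). Colons denote Wick ordering, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 1. Chaos Expansion and Exact Moments

Let $D=c\,\partial\bar\partial$. Let $\varpi$ be the Fubini–Study form on $\mathbb P^{N-1}$, so that $\int\varpi^{N-1}=1$.

The components $\sigma_1,\dots,\sigma_n$ of (2) are independent holomorphic sections of the line bundle $\mathcal O(1,1)$ over $\mathbb P^{m-1}\times\mathbb P^{N-1}$. Its Chern form is $\Omega=\omega+\varpi$, and $\langle|\sigma_a|^2\rangle=1$. Let $\psi_a$ be the covariant derivative of $\sigma_a$. For smooth $f$ and $t=|\sigma_a|^2$,

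$$Df(t)=(tf')'\,c\,\psi_a\bar\psi_a-tf'\,\Omega. \tag{A1}$$

With $\operatorname{Ein}(t)=\int_0^t(1-e^{-y})\,dy/y$ this gives

$$\zeta_a^s:=\Omega+D\operatorname{Ein}(s|\sigma_a|^2)=e^{-s|\sigma_a|^2}(\Omega+sc\,\psi_a\bar\psi_a). \tag{A2}$$

This is the Mathai–Quillen form [14]. By parametric transversality, the zeros of (2) are almost surely nondegenerate and lie over the interiors of the simplices of $B$. Laplace's method therefore gives

$$W^s:=\int_{B\times\mathbb P^{N-1}}\prod_{a=1}^n\zeta_a^s\longrightarrow W\qquad(s\to\infty) \tag{A3}$$

almost surely.

Put $\rho=s/(1+s)$. The generating function of the Laguerre polynomials $L_e$ yields $\operatorname{Ein}(st)=\text{const}-\sum_{e\ge1}\rho^eL_e(t)/e$. Hence $\zeta_a^s=\sum_e\rho^e\zeta_a^{(e)}$, where $\zeta_a^{(0)}=\Omega$ and $\zeta_a^{(e)}=-DL_e(|\sigma_a|^2)/e$. For $\mathbf e\in\mathbb N_0^n$ define

$$W_{\mathbf e}=\int_{B\times\mathbb P^{N-1}}\prod_a\zeta_a^{(e_a)},\qquad W_q=\sum_{|\mathbf e|=q}W_{\mathbf e}. \tag{A4}$$

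Since $L_e(|\sigma_a|^2)=(-1)^e\,{:}|\sigma_a|^{2e}{:}/e!$, the variable $W_{\mathbf e}$ is a Wick polynomial of bidegree $(e_a,e_a)$ in the $a$th rows of the $K_\alpha$. These variables are mutually orthogonal, and $W^s=\sum_q\rho^qW_q$. The constant term is $W_0=\binom n{\nu+1}\int_B\omega^{\nu+1}$, which equals the mean in (7) by Stokes' theorem.

For two points $(z,u)$ and $(z',u')$ given by unit vectors, put $y=|u^\dagger u'|^2$ and $T=xy$. The covariance of $L_e(|\sigma_a|^2)$ at the two points is $T^e$. The covariance of $\zeta_a^{(e)}$ is therefore

$$\mathcal C_e=e^{-2}D_1D_2T^e\qquad(e\ge1).$$

Write $\Theta=c\,\partial_1\bar\partial_2\ln T=\theta+\vartheta$, and set $X=\Omega_1\Omega_2$ and $Z=-\Theta\bar\Theta$.

**Lemma 1.** *For $e,e'\ge1$ we have $\mathcal C_e\,\mathcal C_{e'}=(X+Z)\,\mathcal C_{e+e'}$.*

*Proof.* Work where $T\neq0$, and let $\mathfrak a=\partial_1\ln T$ and $\mathfrak b=\partial_2\ln T$. We have $D_1\ln T=-\Omega_1$, $D_2\ln T=-\Omega_2$ and $\partial_1\partial_2\ln T=0$. Differentiation gives

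$$\mathcal C_e=T^e(X+Z+e\,\Xi_1+e^2\,\Xi_2),$$

where

$$\Xi_1=-c\,(\Omega_1\mathfrak b\bar{\mathfrak b}+\Omega_2\mathfrak a\bar{\mathfrak a}+\Theta\,\mathfrak b\bar{\mathfrak a}+\bar\Theta\,\mathfrak a\bar{\mathfrak b}),\qquad \Xi_2=c^2\mathfrak a\bar{\mathfrak a}\mathfrak b\bar{\mathfrak b}.$$

Products with a repeated one-form vanish. Thus $\Xi_1^2=2(X+Z)\Xi_2$ and $\Xi_1\Xi_2=\Xi_2^2=0$. Multiplying out proves the claim. ∎

There are $\binom nk\binom{q-1}{k-1}$ vectors $\mathbf e$ with sum $q$ and exactly $k$ nonzero entries. Vandermonde's identity gives

$$\sum_k\binom nk\binom{q-1}{k-1}X^{n-k}(X+Z)^{k-1}=\sum_{l<\min(n,q)}\binom{q-1}l\binom{n+q-1-l}qX^{n-1-l}Z^l.$$

The forms $X$ and $Z$ are annihilated by $\partial_1,\bar\partial_1,\partial_2,\bar\partial_2$. The double pole of $\Theta$ at $T=0$ is a product of two one-forms, so $\Theta^l$ has a pole of order at most $l+1$. Hence $T^qZ^l$ is smooth for $l<q$. Independence of the rows and Lemma 1 now yield

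$$\langle W_q^2\rangle=\frac1{q^2}\int_{B\times B}D_1D_2\sum_l\binom{q-1}l\binom{n+q-1-l}q\int_{\mathbb P^{N-1}\times\mathbb P^{N-1}}T^qX^{n-1-l}Z^l. \tag{A5}$$

Counting holomorphic and antiholomorphic degrees shows that only the fibre forms $(\varpi_1\varpi_2)^{b'}(-\vartheta\bar\vartheta)^b$ with $b+b'=N-1$ contribute.

For $N\geq2$, choose unitary affine coordinates $\xi,\eta$ centered at $u,u'$. Take the first coordinate along the line joining them, and the others along common orthogonal directions. At the center,

$$\vartheta=c\Big(y^{-1}d\xi_1d\bar\eta_1+y^{-1/2}\sum_{\mu\ge2}d\xi_\mu d\bar\eta_\mu\Big).$$

The average of $y^k$ over $u,u'$ is $k!(N-1)!/(N-1+k)!$. Therefore, for $b<q$,

$$\begin{aligned}\int y^q(\varpi_1\varpi_2)^{b'}(-\vartheta\bar\vartheta)^b&=\frac{b!^2\,b'!^2}{(N-1)!^2}\int\left[\binom{N-2}by^{q-b}+\binom{N-2}{b-1}y^{q-b-1}\right](\varpi_1\varpi_2)^{N-1}\\&=\frac{q\;b!\;b'!\;(q-b-1)!}{(b'+q)!}.\end{aligned} \tag{A6}$$

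The last expression also holds for $N=1$.

To obtain the coefficient of $x^q(\omega_1\omega_2)^i(-\theta\bar\theta)^j$ in the sum in (A5), set $l=b+j$, multiply (A6) by

$$\binom{q-1}{b+j}\binom{b'+i+q}q\binom{b'+i}i^2\binom{b+j}j^2,$$

and sum over $b$. After cancelling factorials, the result is $\kappa_i(N,q)$.

Finally, $D_1D_2=c^2d_1d_2\,\partial_1\bar\partial_2$. Since $d$ is odd, Stokes' theorem reads $\int_{B\times B}d_1d_2(\cdot)=-\int_{M\times M}(\cdot)$. Hence

$$\langle W_q^2\rangle=q^{-2}\sum_{i:\ j<q}\kappa_i(N,q)J_i(q). \tag{A7}$$

The bound (A9) below shows that these numbers are summable in $q$. Thus $W^s$ converges in $L^2$, and (A3) identifies the limit as $W=\sum_qW_q$. This proves Theorem 1.

### 2. Asymptotics of the Variance

We have

$$\partial_1\bar\partial_2x^q=qx^q\left(\theta/c+q\,\partial_1\ln x\;\bar\partial_2\ln x\right).$$

For $x\ge1/2$, the integrand of (6) is thus $O(qx^q[1+q(1-x)])$. For $x\leq1/2$ it is exponentially small. If $v$ is immersed, the set $\{1-x\le\epsilon^2\}\subset M\times M$ has volume $O(\epsilon^d)$. Consequently $J_i(q)=O(q^{1-d/2})$.

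**Lemma 2.** *If $v$ is embedded, then as $q\to\infty$,*

$$J_i(q)=\frac{i!^2j!^2}{8\pi^{\nu+3/2}}\,\big(V_i+o(1)\big)\,q^{1-d/2}. \tag{A8}$$

*Proof.* Only a neighbourhood of the diagonal contributes. Use coordinates that are orthonormal at $p$, and put $p'=p+\delta$, $\xi=dp$ and $\eta=dp'$. To leading order in $\delta$,

$$x=e^{-|\delta|^2},\qquad\omega_1=\frac{\xi^TF\xi}{2\pi},\qquad\theta=c\,\xi^T\bar h\eta,\qquad\partial_1\ln x\;\bar\partial_2\ln x=-(\xi^T\bar h\delta)(\delta^T\bar h\eta).$$

Gaussian integration over $\delta$ replaces $\partial_1\bar\partial_2x^q$ by

$$q(\pi/q)^{d/2}\,\xi^T(\bar h-\tfrac12\bar h^2)\eta=\tfrac q2(\pi/q)^{d/2}\,\xi^T(1+F^2)\eta.$$

Bring $F$ to block form and put $t=t_1+t_2$. The top coefficient of

$$\exp\left[\pi s_1\omega_1+\pi s_2\omega_2+\xi^T\big(t_1\bar h+t_2h+\epsilon(1+F^2)\big)\eta\right]$$

factorizes over the blocks. Modulo $\epsilon^2$ it equals

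$$(t+\epsilon)\prod_{k=1}^\nu\left[f_k^2(s_1s_2-4t_1t_2)-(1-f_k^2)(t+\epsilon)^2\right].$$

The coefficient of $\epsilon(s_1s_2)^i(t_1t_2)^j$ in this expression is $(-4)^j$ times the density of $V_i$ in (5). Since $-\theta\bar\theta=-(\xi^T\bar h\eta)(\xi^Th\eta)/4\pi^2$, Eq. (A8) follows. ∎

Equation (8) gives $\kappa_i\le C[N(N+q)]^iq^j\min(N,q)^{j+1}$. Hence, for immersed $v$,

$$q^{-2}\kappa_i|J_i|\le C\begin{cases}N^{2i}q^{d/2-2i-1},&q\le N,\\N^{\nu+1}q^{-3/2},&q\ge N.\end{cases} \tag{A9}$$

Now let $v$ be embedded, and consider the sum over $q$ in (7) at fixed $i$.

*The case $4i<d$.* By (A9), the range $q/N\notin[\epsilon,1/\epsilon]$ contributes $O(\epsilon^{1/2}N^{d/2})$. On the remaining range, Lemma 2 turns the sums over $q/N$ and $b/N$ into Riemann sums. After division by $N^{d/2}$ they converge to the $i$th term of (9).

*The case $4i>d$.* The range $q>N$ contributes $O(N^{d/2})=o(N^{2i})$. At fixed $q$,

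$$N^{-2i}\kappa_i(N,q)\longrightarrow\frac1{i!^2}\sum_b\binom{b+j}j\binom{q-1-b}j=\frac1{i!^2}\binom{q+j}{2j+1}.$$

By (A9), dominated convergence applies to the range $q\le N$.

Together these cases give both variance asymptotics in Theorem 2. Since $V_0>0$, we have $I_{\rm sr}>0$. Each term of (10) is the limit of $N^{-2r}\langle W_q^2\rangle$ and so is nonnegative. By Lemma 2 it is positive for large $q$. Thus $I_{\rm lr}>0$.

For $\lambda=1$, summing (10) under the integral gives (13). This is allowed because $1/(1-x)$ is integrable on $M\times M$ when $d\ge3$.

### 3. The Limit Law in the Long-Range Regime

Fix $q\geq1$ and take $N$ large. Define

$$H=\frac1N\sum_{\alpha,\beta}\frac{\bar z_\alpha z_\beta}{|z|^2}K_\alpha^\dagger K_\beta,\qquad\varphi=\frac{u^\dagger Hu}{|u|^2}=\frac1N\sum_a|\sigma_a|^2.$$

The form $\zeta_a^{(e)}$ is the Wick-ordered coefficient of $s^e$ in $\zeta_a^s$. By (A1) and (A2), the coefficient of $s^q$ in $\prod_a\zeta_a^s$ is $\Omega^{n-q}(ND\varphi)^q/q!$. Expanding $\Omega=\omega+\varpi$ gives

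$$W_q=\sum_{i=0}^r\binom{n-q}i\int_B\omega^i\;{:}\frac{N^q}{q!}\int_{\mathbb P^{N-1}}\varpi^{n-i-q}(D\varphi)^q{:}. \tag{A10}$$

The terms with $i>r$ vanish by Stokes' theorem, because $(D\varphi)^q$ is exact and $\omega^i=0$ on $M$.

We evaluate the fibre integral by comparison with Segre forms. For a Hermitian holomorphic bundle of rank $N$, the fibre integral of $c_1(\mathcal O(1))^{N-1+l}$ equals the component of degree $2l$ of the inverse total Chern form. This holds as an identity of forms [15]. For the trivial bundle with metric $1+H$ it states that

$$\int_{\mathbb P^{N-1}}\big(\varpi+D\ln(1+\varphi)\big)^{N-1+l}=\mathcal S_l:=[t^l]\exp\sum_{k\ge1}\frac{t^k}k\operatorname{tr}R^k, \tag{A11}$$

where $R=-c\,\bar\partial\big((1+H)^{-1}\partial H\big)$.

By a *trace polynomial* we mean a linear combination of products of traces of words in $H,\partial H,\bar\partial H,\partial\bar\partial H$, with $q$ letters in total. Let $\mathcal S_{l,q}$ be the part of $\mathcal S_l$ of degree $q$ in $H$. It is a trace polynomial whose coefficients do not depend on $N$.

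**Lemma 3.** *Up to a trace polynomial with coefficients $O(1/N)$,*

$$\frac{N^q}{q!}\int_{\mathbb P^{N-1}}\varpi^{N-1+l-q}(D\varphi)^q=\mathcal S_{l,q}. \tag{A12}$$

*Proof.* We first show that for positive integers $q_1+\dots+q_k=q$, the integral

$$\int_{\mathbb P^{N-1}}\varpi^{N-1+l-k}\prod_bD(\varphi^{q_b})$$

is a trace polynomial with coefficients $O(N^{-q})$.

At a unit vector $u$, use the chart $u+\xi$ with $\xi\perp u$. Apart from powers of $\varpi$, every term is a product of $q$ matrix elements of $H$ or its derivatives. Each has $u^\dagger$ or $d\xi^\dagger$ on the left, and $u$ or $d\xi$ on the right. A term of top fibre degree contains equally many factors $d\xi$ and $d\xi^\dagger$, say $s$ of each. For these we use

$$\varpi^{N-1-s}\prod_{b=1}^sc\,d\xi_{\mu_b}d\bar\xi_{\mu_b'}=\frac{(N-1-s)!}{(N-1)!}\det\left[(1-uu^\dagger)_{\mu_b\mu'_{b'}}\right]\varpi^{N-1}.$$

There remain $s'\ge q-s$ pairs $u,u^\dagger$. Their average is $(N-1)!/(N-1+s')!$ times a sum over pairings. Every contraction joins indices of the $q$ matrices, so no trace of the identity arises. This proves the bound.

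Now take the part of degree $q$ of (A11). Terms with $k$ factors $D(\varphi^{q_b})$ carry the coefficient $\binom{N-1+l}k=O(N^k)$. Those with $k<q$ belong to the error, and the term $k=q$ gives (A12). ∎

For a word $w=(\alpha_1\beta_1\dots\alpha_k\beta_k)$ let

$$\operatorname{tr}_w=N^{-k}\operatorname{tr}\big(K_{\alpha_1}^\dagger K_{\beta_1}\cdots K_{\alpha_k}^\dagger K_{\beta_k}\big).$$

Let $\Gamma_w$ be centered jointly Gaussian variables such that conjugation reverses the word. Let $\langle\Gamma_w\overline{\Gamma_{w'}}\rangle$ be the number of cyclic shifts of the pairs $(\alpha_b\beta_b)$ that take $w$ to $w'$. Then, jointly in distribution and in all moments,

$${:}\operatorname{tr}_{w_1}\cdots\operatorname{tr}_{w_s}{:}\ \longrightarrow\ {:}\Gamma_{w_1}\cdots\Gamma_{w_s}{:}. \tag{A13}$$

This is the usual fluctuation theorem for Wishart matrices, cf. Ref. [16], and we recall the argument. In Wick's formula, a connected ribbon graph with $k$ traces and genus $\gamma$ has order $N^{2-2\gamma-k}$. Wick ordering forbids lines within one ordered product, so $k\ge2$. Only planar pairings of two traces from different products survive, which proves convergence of the moments. In particular, the single traces converge in distribution to the $\Gamma_w$. The same moments show that the left side of (A13) differs by $o(1)$ in $L^2$ from the polynomial on the right evaluated at the ${:}\operatorname{tr}_w{:}$.

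Let $\widehat{\mathcal S}_{\lambda,q}$ be obtained from $\mathcal S_{\lambda,q}$ by replacing every product of traces $\operatorname{tr}_w$ by the Wick product of the $\Gamma_w$. We define

$$\mathcal W=\frac1{r!}\sum_{q\ge1}\int_B\omega^r\,\widehat{\mathcal S}_{\lambda,q}. \tag{A14}$$

By (A10), (A12) and (A13), the variables $N^{-r}W_q$ converge jointly to the terms of this series. These terms are orthogonal, and their variances are the terms of (10). The series therefore converges in $L^2$. By (A9),

$$\lim_{q_1\to\infty}\limsup_{N\to\infty}N^{-2r}\sum_{q>q_1}\langle W_q^2\rangle=0.$$

Hence $(W-\langle W\rangle)/N^r\to\mathcal W$ in distribution.

Every term of $\mathcal S_\lambda$ has at most $\lambda$ traces. The only one with exactly $\lambda$ is $(\operatorname{tr}R)^\lambda/\lambda!$, where

$$\operatorname{tr}R=\sum_q\frac{(-1)^{q-1}}qD\operatorname{tr}H^q.$$

The Gaussian field replacing $\operatorname{tr}H^q$ has covariance $qx^q$. Apply Wick's formula and Lemma 1 with $T=x$. The chaos component of order $\lambda$ then has variance

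$$\frac1{r!^2\lambda!}\sum_q\ \sum_{q_1+\dots+q_\lambda=q}\frac{q_1\cdots q_\lambda}{q^2}\int_{B\times B}(\omega_1\omega_2)^r(\omega_1\omega_2-\theta\bar\theta)^{\lambda-1}D_1D_2x^q.$$

The integral equals $J_r(q)$, by Stokes' theorem and $\omega^{r+1}|_M=0$. Also $\sum q_1\cdots q_\lambda=\binom{q+\lambda-1}{2\lambda-1}$. The variance is therefore $I_{\rm lr}/\lambda!>0$.

A finite sum of Wiener chaoses whose highest nonzero order is $\lambda$ satisfies (11), by Theorem 6.12 of Ref. [17]. This completes the proof of Theorem 2(b).

### 4. Kernel Projectors and Their Decorrelation

In the short-range regime the relevant chaos orders are of size $N$. We reduce them to bounded orders by conditioning on all but finitely many rows. Tao and Vu used a reduction of this kind for the least singular value [18].

Let $v$ be embedded. Let $Y(p)$ consist of the first $N-l$ rows of $K(p)$, where $l\ge4d$. Almost surely $Y$ has full rank on $M$ and on $B$. Let $P_l(p)$ be the projector onto its $l$-dimensional kernel.

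Put $Y^+=Y^\dagger(YY^\dagger)^{-1}$. For each column $y_a$ of $Y^+$, the number $\|y_a\|^{-2}$ is the squared distance of a row from the span of the others. It is Gamma distributed with shape $l+1$. For $\tau_s=\operatorname{tr}(YY^\dagger)^{-s}$, the inverse Wishart moments are [19]

$$\langle\tau_1\rangle=\frac{N-l}l,\qquad\langle\tau_1^2\rangle=\frac{(N-l)[(N-l)l+1]}{l(l^2-1)},\qquad\langle\tau_2\rangle=\frac{(N-l)N}{l(l^2-1)}. \tag{A15}$$

We work in a finite atlas. Dots denote derivatives along coordinate lines of bounded speed, and $\mathcal D=Y^+\dot YP_l$.

**Lemma 4.** *For large $N$, and with $C$ independent of $l$,*

$$\langle\|\dot P_l\|^{2l}\rangle\le C_lN^l,\qquad\langle\|\ddot P_l\|^2\rangle+\langle\|\mathcal D^\dagger\mathcal D\|^2\rangle\le CN^2/l. \tag{A16}$$

*For every fixed $s\geq1$,*

$$\langle\|P_l(p)P_l(p')\|^{2s}\rangle\le C_{l,s}\big(1+N\operatorname{dist}(p,p')^2\big)^{-s}. \tag{A17}$$

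*Proof.* Abbreviate $P=P_l$. At a given point write $\dot Y=\beta Y+G$ and $\ddot Y=\beta'Y+G'$. Here $\beta,\beta'$ are bounded, and $(G,G')$ is independent of $Y$. Each of $G,G'$ has independent Gaussian entries of bounded variance.

Differentiating $YP=0$ and $P^2=P$ gives $\mathcal D=Y^+GP$, $\dot P=-\mathcal D-\mathcal D^\dagger$, and

$$P\ddot PP=-2\mathcal D^\dagger\mathcal D,\qquad(1-P)\ddot P(1-P)=2\mathcal D\mathcal D^\dagger,$$

$$(1-P)\ddot PP=-Y^+G'P+2\beta\mathcal D+2Y^+G\mathcal D.$$

Given $Y$, the mean square norms of these blocks are at most $C(l\tau_1+l\tau_1^2+l^2\tau_2)$. With (A15) this proves the second bound in (A16). For the first, use $\langle\|\mathcal D\|^{2l}\,|\,Y\rangle\le C_l\tau_1^l$ and apply Jensen's inequality to $\tau_1=\sum_a\|y_a\|^2$.

For (A17), take $p\neq p'$ and write $Y=Y(p)=S(p',p)Y(p')+\sqrt{1-x}\,G$, with $G$ standard and independent of $Y(p')$. Let $u$ be a uniform unit vector in $\ker Y(p')$, and put $Y_0=Y(1-uu^\dagger)$. The Sherman–Morrison formula gives

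$$\|P(p)u\|^{-2}=1+(1-x)(Gu)^\dagger(Y_0Y_0^\dagger)^{-1}Gu.$$

The vector $Gu$ is standard Gaussian and independent of $Y_0$, and the law of $Y_0$ is invariant under left rotations. The quadratic form thus has the law of $\|Gu\|^2[(Y_0Y_0^\dagger)^{-1}]_{11}$, with independent factors.

Since $Y_0Y_0^\dagger\le YY^\dagger$, the second factor is at least $\|y_1\|^2$, which has all negative moments. Therefore $\langle\|P(p)u\|^{2s}\rangle\le C_{l,s}[N(1-x)]^{-s}$. Finally, $\|P(p)P(p')\|^2/l$ is the average of $\|P(p)u\|^2$ over $u$, and $1-x$ is comparable to $\operatorname{dist}(p,p')^2$. ∎

**Lemma 5.** *Fix $k\ge4d$ and $p\ne p'$. Consider two finite clusters of points, of the form $p+\delta_b/\sqrt N$ and $p'+\delta_b/\sqrt N$ with fixed $\delta_b$. Let $\Psi$ and $\Psi'$ be fixed polynomials in traces of products of the projectors $P_k$ at the first and second cluster, respectively. Then $\operatorname{Cov}(\Psi,\Psi')\to0$.*

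*Proof.* Let $l>k$, and let $\mathcal F$ be generated by the first $N-l$ rows. We send $N\to\infty$ first and then $l\to\infty$. The symbols $O$ and $o$ are meant in probability in this iterated limit. Since $\Psi$ and $\Psi'$ are bounded, it suffices to show that their conditional covariance is $o(1)$ and that $\langle\Psi|\mathcal F\rangle$ is deterministic up to $o(1)$.

*Step 1: frames.* For the points $p_b$ of the first cluster, put $X_b=P_l(p_b)-P_l(p)$. By Taylor's formula and (A16),

$$X_b=-(\mathcal D_b+\mathcal D_b^\dagger)/\sqrt N+O(l^{-1/2})$$

in Hilbert–Schmidt norm. Here $\mathcal D_b$ belongs to the direction $\delta_b$. Again by (A16), the Schatten 4-norm of $X_b$ is $O(l^{-1/4})$.

Let $U$ be an isometry from $\mathbb C^l$ onto the range of $P_l(p)$, and put $Q_{bb'}=U^\dagger X_bX_{b'}U$. Then $\|Q_{bb'}\|=O(l^{-1/2})$. Given $Y(p)$, the trace of $\mathcal D_b^\dagger\mathcal D_{b'}$ has mean $l\tau_1\delta_b^Th\delta_{b'}$ and variance $O(l\tau_2)$. So (A15) implies $\operatorname{tr}Q_{bb'}=\delta_b^Th\delta_{b'}+o(1)$.

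The projector identity gives $U^\dagger X_bU=-Q_{bb}$. Outside an event of vanishing probability,

$$U_b=P_l(p_b)\,U\,(1-Q_{bb})^{-1/2}$$

is therefore an isometry onto the range of $P_l(p_b)$. It satisfies

$$U_b^\dagger U_{b'}=1+Q_{bb'}-\tfrac12Q_{bb}-\tfrac12Q_{b'b'}+O(1/l)$$

in trace norm. Construct frames for the second cluster in the same way.

Multiply rows $N-l+1,\dots,N-k$ of $K(p_b)$ by $U_b$. Given $\mathcal F$, this produces standard Gaussian $(l-k)\times l$ matrices $\tilde Y_b$. Different rows are independent, and corresponding rows have covariance $\Sigma_{bb'}=S(p_b,p_{b'})U_b^\dagger U_{b'}$. Within a cluster,

$$\|\Sigma_{bb'}-1\|=O(l^{-1/2}),\qquad\operatorname{tr}(\Sigma_{bb'}-1)=\text{const}+o(1), \tag{A18}$$

with a deterministic constant. Between the clusters, (A17) shows that $\Sigma_{bb'}\to0$ already at fixed $l$.

Let $\tilde P_b$ project onto $\ker\tilde Y_b$. Then $P_k(p_b)=U_b\tilde P_bU_b^\dagger$. These projectors have fixed rank, so replacing $P_k(p_b)$ by $\tilde P_b$ changes $\Psi$ and $\Psi'$ by $o(1)$.

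*Step 2: interpolation.* Let $\Phi$ be a fixed polynomial in traces of products of the $\tilde P_b$. Interpolate linearly between two covariances $\Sigma^0,\Sigma^1$ with identity diagonal blocks, and put $\Delta=\Sigma^1-\Sigma^0$. We claim that

$$|\langle\Phi\rangle_1-\langle\Phi\rangle_0|\le Cl\sum_{b\ne b'}\int_0^1\big\langle\|\tilde P_b\Delta_{bb'}\tilde P_{b'}\|^2\big\rangle_t^{1/2}\,dt, \tag{A19}$$

with $C$ independent of $l$.

Since $\Delta_{bb}=0$, Gaussian integration by parts involves only mixed derivatives, one in $\tilde Y_b$ and one in $\tilde Y_{b'}$. Varying row $a$ of $\tilde Y_b$ by $\eta$ changes $\tilde P_b$, to first order, by $-y_{ba}\eta\tilde P_b$ plus its adjoint. Here $y_{ba}$ is column $a$ of $\tilde Y_b^+$. Row $a$ therefore contributes at most

$$C\,\|y_{ba}\|\,\|y_{b'a}\|\,\|\tilde P_b\Delta_{bb'}\tilde P_{b'}\|.$$

The fourth moments of $\|y_{ba}\|$ depend only on $k$, which gives (A19).

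To justify the integration by parts, insert smooth cutoffs in $\|\tilde Y_b^+\|$. The mixed derivatives remain dominated by a multiple of $\|\tilde Y_b^+\|\,\|\tilde Y_{b'}^+\|$, so the cutoffs can be removed.

Apply (A19) to $\Phi=\Psi\Psi'$, deleting the blocks of $\Sigma$ between the clusters. This shows that the conditional covariance is $o(1)$.

*Step 3: concentration.* Take $\Phi=\Psi$, and let $\Sigma^0,\Sigma^1$ come from two independent samples of the first $N-l$ rows. Write $\Delta$ for one block $\Delta_{bb'}$. By (A18), $\|\Delta\|=O(l^{-1/2})$ and $\operatorname{tr}\Delta=o(1)$.

Fix $0<\epsilon<1$. Let $\Lambda$ project onto the eigenvectors of the $\lceil\epsilon l\rceil$ smallest eigenvalues of $\tilde Y_{b'}^\dagger\tilde Y_{b'}$. The flag $\tilde P_{b'}\le\Lambda$ is Haar distributed. For a uniform unit vector $u$ in the range of $\tilde P_{b'}$,

$$\langle\|\Delta u\|^4\rangle_t\le\frac{2\|\Delta\|^4}{l^2},\qquad\langle\|\Lambda\Delta u\|^2\rangle_t\le\frac{|\operatorname{tr}\Delta|^2+\|\Delta\|^2}{l^2}+\frac{2\epsilon\|\Delta\|^2}l.$$

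Thus $l\Delta u$ is bounded in $L^4$, and $l\Lambda\Delta u$ has mean square norm $O(\epsilon)+o(1)$.

By the Marchenko–Pastur law, the singular values of $\tilde Y_{b'}$ on the range of $1-\Lambda$ exceed $c_\epsilon\sqrt l$ with probability tending to one, for some $c_\epsilon>0$. By (A18), the row covariance of $\tilde Y_{b'}-\tilde Y_b$ is $O(l^{-1/2})$ along the whole interpolation. This matrix therefore has operator norm $O(l^{1/4})$. Since $\tilde Y_b\tilde P_b=0$, we get $\|(1-\Lambda)\tilde P_b\|=o(1)$.

Now write

$$\tilde P_b\Delta u=\tilde P_b\Lambda\Delta u+\tilde P_b(1-\Lambda)\Delta u.$$

These estimates show that the right side of (A19) is $O(\sqrt\epsilon)+o(1)$. Letting $\epsilon\to0$ finishes the proof. ∎

### 5. The Gaussian Limit in the Short-Range Regime

Assume $4r<d$.

*Step 1: truncation.* Give $\mathbf e\ne0$ the probability $\langle W_{\mathbf e}^2\rangle/\operatorname{Var}W$. By Appendix A 2, the ratio $|\mathbf e|/N$ is tight in $(0,\infty)$.

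Condition on $|\mathbf e|=q$. The $e_a$ are then exchangeable with fixed sum. They have mean $q/n$ and nonpositive covariances.

We also need their second moments. On the kernel of the Wick polynomial $W_q$, the number $e_1(e_1-1)$ acts as a sum of $q(q-1)$ operators. Each projects two holomorphic slots onto the first row. The variable $W$, and hence $W_q$, is invariant under a common left rotation of the $K_\alpha$. Averaging one of these operators over $\mathrm U(n)$ gives $(1+\text{swap})/[n(n+1)]$. So the conditional mean of $e_1(e_1-1)$ is at most $2q^2/n^2$.

For a given $k$, let $W^{[q]}$ be the sum of those $W_{\mathbf e}$ with $\sum_{a>N-k}e_a=q$. Chebyshev's and Markov's inequalities now imply the following. For every $\epsilon>0$ there are $k\ge4d$ and $q_1$ such that, for large $N$,

$$\Big\langle\Big(W-\langle W\rangle-\sum_{q=4d}^{q_1}W^{[q]}\Big)^2\Big\rangle\le\epsilon N^{d/2}. \tag{A20}$$

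It suffices to prove that each such finite sum, divided by $N^{d/4}$, is asymptotically Gaussian. Discarding the orders below $4d$ is what makes the correlations integrable in Steps 3 and 4.

*Step 2: conditional structure.* Fix $k$ and $q\geq4d$. Let $\mathcal F$ now be generated by the first $N-k$ rows. Put $P=P_k$, and let $E(p)$ be its range.

In (A4), sum over $e_1,\dots,e_{N-k}$ with weights $\rho^{e_a}$ and let $s\to\infty$. The left side converges in $L^2$. On the right side, $\prod_{a\le N-k}\zeta_a^s$ converges to integration over the projectivized kernel bundle $\mathbb P(E)|_B$. Thus

$$W^{[q]}=\sum_{e_{N-k+1}+\dots+e_n=q}\ \int_{\mathbb P(E)|_B}\ \prod_{a>N-k}\zeta_a^{(e_a)}=N^{d/2}\int_M\mathcal T(p)\,d\mathrm{vol}. \tag{A21}$$

For the second equality, apply Stokes' theorem to one factor with $e_a\ge1$ and integrate over the fibre.

To describe $\mathcal T(p)$, parametrize nearby fibres by $P(\cdot)u$ with $u\in E(p)$. By (A1), only $\Omega$, $\sigma_a$, $\psi_a$ and their conjugates occur. Each term has exactly $d$ differentials along $M$.

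Consequently $\mathcal T(p)$ is an average, over orthonormal bases of $E(p)$, of a finite sum of terms of the following kind:

- Each term is a Wick product of $2q$ linear forms $(K_\alpha Au)_a$ or their conjugates. Here $a>N-k$, $u$ is a basis vector, and $A$ is $P(p)$ or $N^{-1/2}\partial_\mu P(p)$.
- Its coefficient is a bounded deterministic number times scalars of the form $u^\dagger AA'u$.
- It contains at most $d$ derivatives of $P$ in total.

Put $\Upsilon(p)=(1+N^{-1/2}\sum_\mu\|\partial_\mu P(p)\|)^d$. By (A16), $\langle\Upsilon^8\rangle$ is bounded uniformly in $N$ and $p$.

*Step 3: conditional variance.* The function $\gamma(p,p')=\langle\mathcal T(p)\mathcal T(p')|\mathcal F\rangle$ is a polynomial in traces of products of $P$ and $N^{-1/2}\partial_\mu P$ at the two points. Its coefficients are bounded and deterministic. At least $2q-2d$ of the Wick contractions involve no derivative of $P$, so

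$$|\gamma(p,p')|\le C\,\Upsilon(p)\Upsilon(p')\,\|P(p)P(p')\|^{2q-2d}.$$

The conditional variance of $N^{-d/4}W^{[q]}$ is $N^{d/2}\iint\gamma$. By (A17), the pairs at distance greater than $L/\sqrt N$ contribute $O(L^{3d-2q})$ to it in $L^1$.

On the remaining pairs put $p'=p+\delta/\sqrt N$. Replace each $N^{-1/2}\partial_\mu P$ by its difference quotient with step $\epsilon'/\sqrt N$. By (A16), the resulting error in $L^1$ is $O_L(\epsilon')$.

What remains is an integral over $(p,\delta)$ of bounded polynomials of the kind treated in Lemma 5. Its variance tends to zero by that lemma and dominated convergence. Letting $\epsilon'\to0$ and then $L\to\infty$ gives

$$N^{-d/2}\Big(\big\langle(W^{[q]})^2\big|\mathcal F\big\rangle-\big\langle(W^{[q]})^2\big\rangle\Big)\longrightarrow0\quad\text{in }L^1. \tag{A22}$$

*Step 4: contractions.* Given $\mathcal F$, the variable $N^{-d/4}W^{[q]}$ is a multiple Wiener integral of order $2q$. Call its symmetric kernel $\mathsf f$.

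For $1\le s<2q$, the squared contraction norm $\|\mathsf f\otimes_s\mathsf f\|^2$ is $N^d$ times an integral over $M^4$. After relabelling, each term of the integrand has at least $q$ inner products between $p_1$ and $p_2$, at least $q$ between $p_3$ and $p_4$, and at least one between $p_1$ and $p_3$. The integrand is therefore at most

$$C\,\varepsilon(p_1,p_3)\,\big(\|P(p_1)P(p_2)\|\,\|P(p_3)P(p_4)\|\big)^{q-2d}\prod_{b=1}^4\Upsilon(p_b).$$

Here $\varepsilon(p_1,p_3)=\min(1,\max\|AA'\|)$, where $A$ and $A'$ range over the matrices of Step 2 at $p_1$ and $p_3$.

For $p_1\ne p_3$, the quantity $\varepsilon(p_1,p_3)$ tends to zero in probability, by (A17) and the difference quotients of Step 3. Apply Hölder's inequality, with exponent $8$ for each $\Upsilon$ and exponent $6$ for the other three factors. Since $q-2d>d$, the integrations over $p_2$ and $p_4$ each give $O(N^{-d/2})$. Dominated convergence in $(p_1,p_3)$ then yields

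$$\langle\|\mathsf f\otimes_s\mathsf f\|^2\rangle\longrightarrow0. \tag{A23}$$

*Step 5: conclusion.* We use the theorems of Nualart–Peccati and Peccati–Tudor [20]. They state that finitely many multiple Wiener integrals of distinct fixed orders converge jointly to independent Gaussians, provided their variances converge and all nontrivial contractions of their kernels tend to zero.

Every sequence of values of $N$ has a subsequence along which the numbers $N^{-d/2}\langle(W^{[q]})^2\rangle$ converge, and the random quantities in (A22) and (A23) tend to zero almost surely, for all $4d\le q\le q_1$. Along this subsequence, conditionally on $\mathcal F$, the sum $N^{-d/4}\sum_{q=4d}^{q_1}W^{[q]}$ converges to a centered Gaussian with deterministic variance. It therefore has the same limit unconditionally.

By (A20), this variance is within $\epsilon$ of $I_{\rm sr}$, and the normalized remainder has mean square at most $\epsilon$. Since $\epsilon$ is arbitrary, Theorem 2(a) follows. ∎
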